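# The Price of Bullying in Repeated General-Sum Games with Private Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that protects its minimax value and compromises in self play can be bullied: an associate may earn more by abandoning the algorithm than by running it. When payoffs are public, threats remove this problem. We show that when agents know only their own payoffs and do not know the horizon, no algorithm removes it in general. For every $n\ge2$ and $\varepsilon>0$, we give a distribution over $n$-agent games whose payoffs sum to at most 1. Yet each agent, knowing the others' algorithms but not their payoffs, can eventually earn $1-\varepsilon$ per stage in expectation, whatever those algorithms are. With payoffs in $[0,1]$, the worst-case gain from bullying the best possible learners is exactly $1-1/n$. A secure learner that reaches the Nash bargaining solution attains this bound. We also characterize the least achievable gain for every finitely supported prior when a mediator is available, and we bound it by $1/4$ when the agents' payoffs are drawn independently.

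## 1. Introduction

Crandall and Goodrich (2005) argued that learners in repeated games should aim at equilibria of the repeated game. They asked for agents that secure their minimax value and reach profitable compromises, while seeing only their own payoffs and the actions played. Their algorithm, M-Qubed, was designed to do both.

They closed by noting that a cleverer associate can bully M-Qubed, and they suggested reputation and teaching as principles for future learners. The weakness matters because good self play means little if nobody wants to keep running the algorithm. It is known that exact equilibria among learners can fail to exist when payoffs are private (Koren, 1992). This leaves room for learners that make bullying barely worthwhile.

We show that, in general, there are no such learners. Suppose that a game is drawn once from a known prior and repeated for an unknown number of stages, and that agents value expected average payoff. For some priors, every learner loses almost everything to another learner that knows its algorithm but has no privileged information about the game. Communication, shared randomness and a trusted mediator do not help.

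The resulting bound of $1-1/n$ on the gain from bullying is tight, and security together with Nash bargaining attains it. In the worst case, therefore, the goals that Crandall and Goodrich set already give the best possible protection.

## 2. Definitions

There are $n\ge 2$ agents. Agent $i$ has a finite set $A_i$ of at least two actions, and $A=A_1\times\cdots\times A_n$. A *game* is a tuple $R=(R_1,\dots,R_n)$ of payoff matrices $R_i:A\to[0,1]$. We write $R_i(p)$ for the expected payoff under a distribution $p\in\Delta(A)$. For a matrix $M$ of agent $i$, let
$$\operatorname{val}(M)=\max_{\pi_i\in\Delta(A_i)}\min_{a_{-i}}M(\pi_i,a_{-i}).$$
The *minimax value* is $m_i=\operatorname{val}(R_i)$, and a maximizing $\pi_i$ is a *minimax strategy*.

A *prior* $P$ is a finitely supported distribution over games with the same action sets. Let $\mathcal R_i$ be the set of matrices that agent $i$ may have. The game is drawn once and then repeated. Agent $i$ sees $R_i$ and all past joint actions, but not the other agents' payoffs.

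A *learner* $L_i$ assigns a possibly randomized, history-dependent strategy to each matrix of agent $i$. A *profile* $L$ has one learner per agent. Learners may be designed for $P$ and may use unlimited memory and computation. They are not told the horizon.

In a *mediated profile*, each agent first reports a matrix in $\mathcal R_i$ to a mediator. At each stage, the mediator privately recommends an action to each agent. The profile prescribes truthful reports and obedience.

Both kinds of profile fit one description. There is a random *seed* $\omega$, independent of the game, and the prescribed actions are functions of the reports, $\omega$ and the history. For an ordinary learner, "report $r_i$ and obey" means running $L_i$ on the matrix $r_i$.

Let $U_i^T$ be agent $i$'s expected average payoff over the first $T$ stages. The *gain from bullying* $L$ is
$$B(L,P)=\limsup_{T\to\infty}\ \max_i\ \sup_{D}\ \big[U_i^T(D,L_{-i})-U_i^T(L)\big],\tag{1}$$
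where $D$ ranges over all behaviors available to agent $i$ with its own information. The *price of bullying* is $\sup_P\inf_L B(L,P)$, where the supremum also ranges over action sets.

The *schedule* for $p\in\Delta(A)$ plays, at its step $t$, a joint action $a$ maximizing $tp(a)$ minus the number of earlier plays of $a$. Ties are broken in a fixed order. The maximum is positive, so no count ever exceeds $tp(a)+1$. Hence the total payoff of any agent $i$ in the first $t$ steps is within $|A|$ of $tR_i(p)$.

## 3. Motivation

### 3.1. Threats

In Chicken, a secure learner must yield to an associate that never swerves. If payoffs are public, the folk theorem offers a cure. The learner can give up security and threaten to punish any departure from a compromise.

With private payoffs, the learner may not know which actions punish. It may have partial knowledge, but acting on that knowledge reveals it. Our lower bound comes from this tension.

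### 3.2. Three Properties

The first two properties below are precise versions of the goals of Crandall and Goodrich. The third is our subject.

**Property 1 (Security).** In each game, $U_i^T\ge m_i-o(1)$, uniformly over the behavior of the other agents.

For a game $R$, define
$$\mathcal C=\{p\in\Delta(A):R_j(p)\ge m_j\text{ for all }j\},\qquad b_i=\max_{p\in\mathcal C}R_i(p).$$
The set $\mathcal C$ contains the product of the minimax strategies. Let $J=\{j:b_j>m_j\}$. The *Nash bargaining solution* $p^*$ maximizes $\prod_{j\in J}(R_j(p)-m_j)$ over $\mathcal C$, with ties broken by a fixed rule (Nash, 1950). For two agents, this is the solution favored by Littman and Stone (2003).

**Property 2 (Compromise).** In each game, self play gives $U_i^T\to R_i(p^*)$ for every $i$.

**Property 3 ($\varepsilon$-Resistance).** $B(L,P)\le\varepsilon$.

### 3.3. Existing Results

Table 1 summarizes what is known about exact equilibria among two learners.

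| Information | Equilibrium among learners |
|---|---|
| Both matrices public | Exists, by the folk theorem |
| Realized payoffs observed by both | Exists (Brafman & Tennenholtz, 2004) |
| One matrix private | Exists (Shalev, 1994) |
| Both private, no prior | May not exist (Hörner & Lovo, 2009) |
| Both private, independent prior | Characterized, and may not exist (Koren, 1992; Forges & Salomon, 2015) |

*Table 1. Earlier results.*

We know of no earlier result that determines the best possible approximation. Work on non-manipulable no-regret learning holds a deviator to a one-shot benchmark, which can exceed its self-play payoff (Deng et al., 2019; Collina et al., 2026).

Our bully uses a classical idea from zero-sum games with incomplete information: first exhaust what the opponent is willing to reveal, and only then use one's own knowledge. The idea is due to Aumann, Maschler and Stearns (see Aumann & Maschler, 1995) and was developed by Mertens and Zamir (1980). Sorin and Zamir (1985) showed that it can matter even to a player who knows the payoffs. The new ingredient here is a prior under which every agent knows its own payoffs and can use this idea to win almost always, although no two agents can win together.

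Theorem 3 is related to Koren's characterization and to Forges's (1988) work on mediated play. It covers any number of privately informed agents and arbitrary correlation.

## 4. The Duel and the Bully

### 4.1. The Duel

Fix $K\ge2$. Each of two agents has the same set of actions, consisting of

- one action $\star$;
- disjoint groups $G_1,\dots,G_K$, each of size $K-1$;
- $(K-1)^3$ *idle* actions.

There are $k=K+K(K-1)^2\le K^3$ actions in all. Call the $K$ actions in $F=\{\star\}\cup G_1$ *claims*, and list them as $f_1=\star,f_2,\dots,f_K$. An agent that plays $x$ against $y$ receives
$$M(x,y)=\begin{cases}1&\text{if }x=f_j\text{ for some }j,\text{ and }y\text{ is idle or in }G_j,\\0&\text{otherwise.}\end{cases}\tag{2}$$

| $x\backslash y$ | $\star$ | $G_1=\{f_2,f_3\}$ | $G_2$ | $G_3$ | idle |
|---|---|---|---|---|---|
| $f_1=\star$ | 0 | 1 | 0 | 0 | 1 |
| $f_2$ | 0 | 0 | 1 | 0 | 1 |
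| $f_3$ | 0 | 0 | 0 | 1 | 1 |
| any other | 0 | 0 | 0 | 0 | 0 |

*Figure 1. The matrix $M$ for $K=3$.*

At most one agent wins. Only claims can win, and when both agents make claims, a winner must be playing $\star$ against a member of $G_1$.

The agents know this game but not the names of its actions. Let $\nu_1,\nu_2$ be independent uniform bijections from $\{1,\dots,k\}$ to the action set, and put
$$R_1(a_1,a_2)=M(\nu_1a_1,\nu_2a_2),\qquad R_2(a_1,a_2)=M(\nu_2a_2,\nu_1a_1).$$
As Lemma 1 will show, each agent can recognize its associate's $\star$ but cannot tell which of its own claims is $\star$.

For $n$ agents, every pair plays an independently named duel. An action of agent $i$ lists one move for each of its $n-1$ duels. The agent receives 1 if it wins all of them and 0 otherwise. Call this prior $P_{n,K}$. Since any two agents share a duel,
$$\sum_iR_i(a)\le1\quad\text{for every }a.\tag{3}$$

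### 4.2. Probing

Fix a profile and an agent $i$, and let $Z=R_{-i}$. If there is a mediator, agent $i$ submits a fixed report and ignores all recommendations.

A *probe* is a deterministic rule that maps histories to actions of agent $i$ without using $R_i$. Let $H_T$ be the first $T$ joint actions. Define
$$I_T=\max_{\text{probes}} I(Z;H_T),\tag{4}$$
where $I(\cdot\,;\cdot)$ is mutual information in nats. The maximum is over finitely many $T$-stage probes. The sequence $I_T$ is nondecreasing and is bounded by $\ln|\mathcal Z|$, where $\mathcal Z$ is the support of $Z$. Let $I_\infty$ be its limit.

### 4.3. Committing

Let $a^\star(Z)$ be the action of agent $i$ that plays $\star$ in all its duels. Lemma 1 shows that this is a function of $Z$. The bully does not know $Z$, so it samples a guess.

> 1. For $N$ stages, follow a probe $\sigma$ that attains $I_N$.
> 2. Draw $Z'$ from the conditional law of $Z$ given $R_i$ and $H_N$.
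> 3. Play $a^\star(Z')$ forever.

*Table 2. The bully $D_N$ for agent $i$.*

The guess need not be correct. Once the others have stopped revealing information, their play barely depends on whether the truth is $Z$ or $Z'$.

## 5. Results

### 5.1. Every Learner Can Be Bullied

We need two lemmas. The first says that the other agents, even together, do not know how to punish $a^\star$. The second says that after a good probe they make little further use of what they know.

**Lemma 1.** *Under $P_{n,K}$, the action $a^\star$ of agent $i$ is a function of $Z=R_{-i}$. For every $a_{-i}$,*
$$E\big[R_i(a^\star(Z),a_{-i})\mid Z\big]=(1-1/K)^{n-1}.$$

*Proof.* First let $n=2$ and $i=1$. By (2), $\star$ is the only action against which nothing wins. So $a^\star$ is the unique zero row of $R_2$.

Consider pairs of permutations $(g_1,g_2)$ satisfying $M(g_2x,g_1y)=M(x,y)$ for all $x,y$. Replacing $(\nu_1,\nu_2)$ by $(g_1\nu_1,g_2\nu_2)$ preserves their joint law and leaves $R_2$ unchanged. Thus, for fixed $a_2$, the law of $\nu_2a_2$ given $R_2$ is invariant under $g_2$. Two kinds of pair qualify:

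- $g_1$ is the identity, and $g_2$ permutes the non-claims arbitrarily;
- $g_1$ exchanges $G_j$ with $G_l$, and $g_2$ exchanges $f_j$ with $f_l$.

The conditional law of $\nu_2a_2$ is therefore a mixture of the uniform law on claims and the uniform law on non-claims.

The action $\star$ fails to win against exactly one of the $K$ claims. Among the $K(K-1)^2$ non-claims, it fails against the $(K-1)^2$ members of $G_2\cup\dots\cup G_K$. Both fractions equal $1/K$, which proves the case $n=2$.

For general $n$, each $R_j$ is a product of nonzero 0–1 duel matrices on disjoint sets of coordinates, so it determines those matrices. Conditioning on $Z$ is thus the same as conditioning on the other agents' duel matrices. The duels remain independent under this conditioning, and the winning probabilities multiply. □

For later use, we state the next lemma for any finitely valued $Z$, and we allow the law of the seed to depend on $Z$. The other agents' actions are functions of $Z$, the seed and the history, and $I_T$ is defined by (4).

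**Lemma 2.** *Let $\sigma$ attain $I_N$, let the probe $\tau$ agree with $\sigma$ for $N$ stages, and let $T\ge N$. Let $d_\tau(z,h)$ be the total variation distance, under $\tau$, between the law of $H_T$ given $(Z,H_N)=(z,h)$ and its law given $H_N=h$. Then*
$$E\big[d_\tau(Z,H_N)^2\big]\le (I_T-I_N)/2.$$

*Proof.* By the chain rule, $I(Z;H_T\mid H_N)=I(Z;H_T)-I(Z;H_N)\le I_T-I_N$. The left side is the expected relative entropy between the two laws. Apply Pinsker's inequality. □

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon<1$ and $K=\lceil3(n-1)/\varepsilon\rceil$. Under $P_{n,K}$, the following hold for every profile $L$, mediated or not, and every agent $i$.*

*(a) For some $N$, the bully $D_N$ has expected payoff at least $1-\varepsilon$ at every stage after $N$.*

*(b) For every horizon $T$ outside an exceptional set, some $D_N$ has $U_i^T(D_N,L_{-i})\ge1-\varepsilon$. The exceptional set is covered by at most $C(n,\varepsilon)$ intervals of the form $[T_0,3T_0/\varepsilon]$. The bound $C$ does not depend on $L$, and $C(2,\varepsilon)=O(\varepsilon^{-8}\log(2/\varepsilon))$.*

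*In particular, $B(L,P_{n,K})\ge1-1/n-\varepsilon$.*

*Proof.* Fix $N<t\le T$. For $a\in A_i$, let $\sigma^a$ follow $\sigma$ for $N$ stages and then repeat $a$. Under $\sigma^a$, let $y^a(z,h)$ be the law of the others' joint action at stage $t$ given $(Z,H_N)=(z,h)$. Let $y^a(h)$ be its law given only $H_N=h$.

During the probe, $H_N$ is a function of $Z$ and the seed. Hence $R_i$ and $H_N$ are independent given $Z$. Also, given $(Z,H_N)$, the seed is independent of $(R_i,Z')$. Write $a'=a^\star(Z')$. The bully's expected payoff at stage $t$ is then
$$E\big[R_i(a',y^{a'}(Z,H_N))\big]\ \ge\ E\big[R_i(a',y^{a'}(H_N))\big]-E\big[\max_a d_{\sigma^a}(Z,H_N)\big].\tag{5}$$

By construction, $(R_i,Z',H_N)$ has the same law as $(R_i,Z,H_N)$. So the first term on the right of (5) equals
$$E\big[R_i\big(a^\star(Z),y^{a^\star(Z)}(H_N)\big)\big].$$
Condition on $(Z,H_N)$. This fixes both arguments of $R_i$ and leaves $R_i$ with its law given $Z$. By Lemma 1, the term equals $(1-1/K)^{n-1}\ge1-\varepsilon/3$.

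For the second term, Jensen's inequality and Lemma 2 give
$$E\big[\max_ad_{\sigma^a}\big]\le\Big(\sum_aE[d_{\sigma^a}^2]\Big)^{1/2}\le\sqrt{|A_i|(I_T-I_N)/2}.$$
Put $\xi=2\varepsilon^2/(9|A_i|)$. We have shown that
$$I_T-I_N\le\xi\ \Longrightarrow\ D_N\text{ expects at least }1-2\varepsilon/3\text{ at each stage }N+1,\dots,T.\tag{6}$$

For (a), choose $N$ with $I_\infty-I_N\le\xi$.

For (b), take $N=\lfloor\varepsilon T/3\rfloor$, and call $T$ exceptional if $I_T-I_N>\xi$. For any other $T$, (6) gives
$$U_i^T\ge(1-\varepsilon/3)(1-2\varepsilon/3)\ge1-\varepsilon.$$
Let $T_1$ be the least exceptional horizon, and let $T_{j+1}$ be the least one that is at least $3T_j/\varepsilon$. The intervals $[T_j,3T_j/\varepsilon]$ cover the exceptional set. The intervals $(\lfloor\varepsilon T_j/3\rfloor,T_j]$ are disjoint, and $I$ grows by more than $\xi$ on each. So there are at most $\ln|\mathcal Z|/\xi$ of them. The bounds on $C$ follow from $|A_i|=k^{n-1}$, $|\mathcal Z|\le(k!)^{n(n-1)}$ and $k\le K^3$.

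Finally, (3) implies that at each horizon some agent has $U_i^T(L)\le1/n$. Applying (a) to every agent gives the bound on $B$. □

For two agents, (3) and (a) say that every learner is eventually beaten by another, by at least $1-\varepsilon$ to at most $\varepsilon$ in expectation. A learner drawn at random from a population is itself a learner. The same conclusion therefore holds against every population.

### 5.2. Security and Compromise Are Optimal

The matching upper bound uses two familiar tools. Agents can communicate through their actions (Hart & Mansour, 2010). Also, the Nash solution gives each agent at least $1/n$ of its largest possible surplus (see Sobel, 1981, for two agents).

Fix a countable collection of matrices, such as all rational ones, and a prefix-free binary code for it.

> 1. At stages $1,4,9,\dots$, use two fixed actions to spell out the code of your matrix, followed by arbitrary bits. At other stages, play your minimax strategy.
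> 2. Once all codes are complete, follow the schedule for the solution $p^*$ of the announced game.
> 3. If anyone leaves the schedule, play your minimax strategy forever.

*Table 3. The bargaining learner.*

**Theorem 2.** *In every game with matrices from the collection, the bargaining learner has Properties 1 and 2, and its limiting self-play payoffs are Pareto efficient. An agent $i$ that deviates, even knowing the whole game, gains at most $(1-1/n)(b_i-m_i)+o(1)$. Consequently, the price of bullying is exactly $1-1/n$, with or without a mediator.*

*Proof.* Consider an agent $j$ that runs the learner for $T$ stages. It talks in at most $\sqrt T$ stages, and there is at most one stage in which the schedule is first broken. Its own announcement is true, so the agreed $p^*$ satisfies $R_j(p^*)\ge m_j$. While the schedule is followed, its total shortfall from $m_j$ is at most $|A|$. In every remaining stage, its conditional expected payoff is at least $m_j$. Thus
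$$U_j^T\ge m_j-(\sqrt T+|A|+1)/T,$$
which is Property 1. In self play the codes are eventually complete, which gives Property 2.

The maximal Nash product is positive, as one sees by averaging points of $\mathcal C$ that attain the $b_j$. Agents outside $J$ receive $m_j$ throughout $\mathcal C$. A Pareto improvement on $p^*$ would therefore lie in $\mathcal C$ and have a larger product, so none exists.

Differentiating the logarithm of the product from $p^*$ toward any $p\in\mathcal C$ gives
$$\sum_{j\in J}\frac{R_j(p)-m_j}{R_j(p^*)-m_j}\le|J|\le n.$$
All terms are nonnegative. Hence
$$R_i(p^*)\ge m_i+(b_i-m_i)/n\tag{7}$$
for $i\in J$. For $i\notin J$, (7) is immediate.

Now let agent $i$ deviate, possibly in a different way at each horizon. Let $p_T$ be the expected frequency of joint actions up to stage $T$. By Property 1, every limit point $p$ of the $p_T$ has $R_j(p)\ge m_j$ for all $j\ne i$. Either $R_i(p)<m_i$ or $p\in\mathcal C$, and in both cases $R_i(p)\le b_i$. Together with (7), this bounds the gain.

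For any prior $P$, choose a collection containing its matrices. Then $B(L,P)\le1-1/n$. Theorem 1 gives the matching lower bound. □

The bound on the gain used only Properties 1 and 2. Every profile with those properties is therefore optimal in the worst case.

### 5.3. The Least Gain for a Given Prior

We next show that, with a mediator, every profile can be replaced by one round of reports, an agreed plan and a threat.

Write $s\in\mathcal R_i$ for a possible matrix of agent $i$. A *threat* against $i$ is a vector $\varphi\in[0,1]^{\mathcal R_i}$ such that
$$\sum_sq(s)\varphi(s)\ge\operatorname{val}\Big(\sum_sq(s)\,s\Big)\quad\text{for all }q\in\Delta(\mathcal R_i).\tag{8}$$
Threats form a convex set. The next lemma is a standard case of Blackwell's (1956) approachability theorem.

**Lemma 3.** *For every threat $\varphi$, the other agents have a correlated strategy with the following property. Whatever agent $i$ does, for all $s$ and $m$, the expected total of $s$ over the first $m$ stages is at most $m\varphi(s)+\sqrt{m|\mathcal R_i|}$.*

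*Proof.* Let $x_m(s)=\sum_{t\le m}(s(a^t)-\varphi(s))$, where $a^t$ is the joint action at stage $t$. Let $q$ be proportional to the positive part $x_m^+$, or arbitrary if that is zero. At stage $m+1$, the others play an optimal minimizing strategy for $\sum_sq(s)s$. By the minimax theorem and (8), the conditional expectation of $\langle x_m^+,x_{m+1}-x_m\rangle$ is at most 0. So $E\|x_{m+1}^+\|^2\le E\|x_m^+\|^2+|\mathcal R_i|$. Sum over $m$ and apply Jensen's inequality. □

A *treaty* consists of

- finitely many labels $\ell$, each with a plan $p_\ell\in\Delta(A)$;
- a distribution $\mu(\ell\mid r)$ for each tuple of reports $r$;
- a threat $\varphi_i^{r,\ell}$ for each $i$, $r$ and $\ell$.

Honesty gives agent $i$
$$V_i=\sum_RP(R)\sum_\ell\mu(\ell\mid R)R_i(p_\ell).$$
A dishonest agent chooses a report, sees the label, and then takes either the plan or the threat. With $z$ ranging over the others' matrices, it obtains
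$$W_i=\sum_s\max_{r_i}\sum_\ell\max\Big\{\sum_zP(s,z)\mu(\ell\mid r_i,z)\,s(p_\ell),\ \sum_zP(s,z)\mu(\ell\mid r_i,z)\,\varphi_i^{(r_i,z),\ell}(s)\Big\}.\tag{9}$$
Let $\beta(P)$ be the infimum of $\max_i(W_i-V_i)$ over treaties. For a fixed list of plans, this minimization is a convex program in the variables $\mu$ and $\mu\varphi$.

**Theorem 3.** *For every prior $P$, every profile satisfies $B(L,P)\ge\beta(P)$. The infimum of $B(L,P)$ over mediated profiles equals $\beta(P)$.*

*Proof.* Given a treaty, the mediator draws $\ell$ and recommends the schedule for $p_\ell$. If agent $i$ is the first to disobey, the mediator enforces $\varphi_i^{r,\ell}$ by Lemma 3. Self play converges to $V_i$.

Until a deviator disobeys, everything it observes is a function of $\ell$. Condition on its matrix, its own randomness and $\ell$. These fix its report and the stage of its first disobedience. Up to $O(T^{-1/2})$, its average payoff is at most a convex combination of $s(p_\ell)$ and the conditional expectation of the threat. Hence it earns at most $W_i+O(T^{-1/2})$. This proves that mediated profiles approach $\beta(P)$ or better.

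Conversely, fix a profile $L$ and $\delta>0$. We build a treaty in four steps.

*Step 1: labels.* Let $Q_r$ be the law of play when the reports are $r$ and everyone obeys. Let $\bar Q$ be its average over uniform $r\in\prod_j\mathcal R_j$. Under this uniform draw, $I(r;H_T)$ is nondecreasing and bounded. The argument of Lemma 2 gives an $N$ such that, for every $r$ and every $T\ge N$,
$$\sum_hQ_r(h)\,\big\|Q_r(\cdot\mid h)-\bar Q(\cdot\mid h)\big\|_{TV}\le\delta.\tag{10}$$
Here $h$ ranges over $N$-stage histories, and the laws compared are those of $H_T$. The bound holds for each $r$ separately because each has a fixed positive probability. Use the histories with $\bar Q(h)>0$ as labels, and set $\mu(h\mid r)=Q_r(h)$.

*Step 2: probes.* For each $(i,r_i,h)$, consider the values $z$ with $Q_{(r_i,z)}(h)>0$, if there are any. Let $Z$ be uniform on them. Given $Z=z$, give the seed its conditional law after reports $(r_i,z)$ and obedient history $h$.

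Apply Lemma 2 to the play after $h$. For large $N'$, there is an $N'$-stage probe $\sigma$, with outcome $H'$, such that
$$E[d_\tau(z,H')\mid Z=z]\le\delta\tag{11}$$
for every $z$, every probe $\tau$ extending $\sigma$, and every later horizon. There are finitely many triples $(i,r_i,h)$, so one $N'$ serves for all.

*Step 3: plans and threats.* Choose $T>N+N'$ so large that $(N+N')/T\le\delta$ and no deviation gains more than $B(L,P)+\delta$ at horizon $T$. Let $p_h$ be the expected frequency of joint actions in stages $N+1,\dots,T$ under $\bar Q(\cdot\mid h)$.

For each probe outcome $h'$ in Step 2, draw $Z$ and the seed from their law given $h'$. Against the resulting associates, let $\psi_{h'}(s)$ be the largest expected average of $s$, over the stages remaining until $T$, that a deterministic continuation can obtain.

The vector $\psi_{h'}$ is a threat. To see this, fix $q$ and play a minimax strategy of $\sum_sq(s)s$ independently at each stage. This is a mixture of deterministic continuations, so it gives each $s$ at most $\psi_{h'}(s)$. Its $q$-weighted payoff is at least $\operatorname{val}(\sum_sq(s)s)$, which proves (8). By convexity,
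$$\varphi_i^{(r_i,z),h}=E[\psi_{H'}\mid Z=z]$$
is also a threat. Where $\mu(h\mid r)=0$, use the all-ones threat.

*Step 4: comparison.* Consider the following deviation from $L$. With matrix $s$, agent $i$ makes the report that is optimal in (9) and obeys for $N$ stages. If the plan attains the inner maximum at $h$, it continues to obey. Otherwise it runs $\sigma$ and then the continuation attaining $\psi_{H'}(s)$.

For fixed $s$, the second option is a probe extending $\sigma$. By (11), given $z$ and $h$, its expected average payoff after the probe is at least $\varphi_i^{(r_i,z),h}(s)-\delta$. By (10), replacing obedient continuations by their plans causes a total error of at most $\delta$. The first $N+N'$ stages cost at most another $\delta$. So the deviation earns at least $W_i-3\delta$.

Similarly, (10) gives $|U_i^T(L)-V_i|\le2\delta$. Therefore $W_i-V_i\le B(L,P)+6\delta$ for every $i$. Let $\delta\to0$. □

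The treaty also reproduces the self-play payoffs of $L$ to within $2\delta$. Thus, given a mediator, prolonged teaching or reputation building cannot improve the limiting trade-off between self-play payoffs and resistance.

### 5.4. Independent Payoffs

In the duel, each agent's matrix carries information about its associates' matrices. Some such dependence is necessary.

**Theorem 4.** *If $R_1,\dots,R_n$ are independent under $P$, then some unmediated profile has $B(L,P)\le1/4$.*

*Proof.* Let $(x_j)$ be an equilibrium of the one-shot Bayesian game, and put $\bar x_j=E[x_j(R_j)]$. Agent $j$ draws one action from $x_j(R_j)$ and repeats it while everyone repeats their first action. After any change, it draws afresh from $\bar x_j$ at every stage.

Fix $R_i$. By independence, self play gives $v=\max_{a_i}R_i(a_i,\bar x_{-i})$. A deviator's first-stage payoff $X$ satisfies $E[X]\le v$. It receives $X$ until it changes action, at most 1 at that stage, and at most $v$ in conditional expectation afterward. Since $\max(X,v)\le v+(1-v)X$, it gains at most $v(1-v)+1/T\le1/4+1/T$. □

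## 6. Summary and Discussion

With private payoffs and an unknown horizon, susceptibility to bullying is not specific to M-Qubed. For some priors, every profile of learners offers some agent a gain close to $1-1/n$, and learners that are secure and reach the Nash bargaining solution never offer more. Giving up security or efficiency does not improve the worst case.

The lower bound has limits. The hard games are specially constructed and grow as $\varepsilon$ shrinks. The bully knows the prior and its associates' algorithms, as any deviator does in equilibrium analysis. Payoffs are expected averages. Learners designed for one known horizon can be in exact equilibrium at that horizon, although Theorem 1(b) shows that in the duel such protection covers only boundedly many time scales.

We have not determined the exact price for independent payoffs, nor the least gain for a given correlated prior when there is no mediator.
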